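\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,tcolorbox,hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\match}{\mathrm{match}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Understanding the Periodicity Bias of Patching:\\
A Sharp Law for Content-Defined Patch Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series foundation models (TSFMs) usually cut their input on a fixed grid, so a motif that recurs at an unknown lag is cut the same way twice with probability only $1/k$, where $k$ is the patch size. We ask how much of this loss remains when the cuts may depend on the data in any shift-equivariant way. For a Gaussian motif observed twice in independent noise, with a signal-to-noise ratio that decreases with the frequency $\theta$ no faster than $1/\theta$, we prove that the best possible probability is $e^{-I}$ up to lower-order terms in the exponent, where
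\[
I=\int_{\pi/k}^{\pi}\frac{d\theta}{\theta\,(1+2\,\snr(\theta))}.
\]
For regular spectra, it is attained by filtering the series to pink noise with a white floor and cutting at local maxima. We extend the law to approximate alignment and to every decreasing signal-to-noise ratio. This gives an integral test for when the loss stays bounded as $k$ grows. It also shows that the loss can be made arbitrarily small exactly when $\theta\,\snr(\theta)$ is unbounded.
\end{abstract}

\section{Introduction}

Most TSFMs begin by grouping $k$ consecutive samples into one token, following Nie et al.~\cite{nie}. In their study of design ``knobs,'' Yu et al.~\cite{yu} trace a \emph{periodicity bias} to this step. They compare the last motif of a context with the earlier motifs that start on a patch boundary, and they find that the best match deteriorates as $k$ grows. This matters because copying what followed an earlier match is a strong way to forecast~\cite{parrot}.

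Their experiment varies the size of the patches but keeps a second knob fixed, namely where the cuts are placed. Cuts that are chosen from the content travel with the motif. For exact repeats, this is a standard device in file deduplication~\cite{bbg}. A time series, however, repeats only up to noise, and noise moves the cuts. We therefore ask: \emph{how much of the periodicity bias is due to the grid, and how much is forced by the patch size, wherever the cuts are placed?}

We answer this question for Gaussian time series, in terms of the signal-to-noise ratio (SNR) at each frequency.

\begin{itemize}[leftmargin=*]
\item \textbf{Patch Size $\rightarrow$ An Unavoidable Loss.} Locating a cut takes one bit for each octave between the patch size and the alignment tolerance. Unless the SNR is steeper than $1/\theta$, the octave at frequency $\theta$ multiplies the probability of agreement by about $2^{-1/(1+2\,\snr(\theta))}$. No rule does better, whatever its architecture or receptive field. (See Section~\ref{sec:law}.)
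\item \textbf{Cut Placement $\rightarrow$ An Optimal Rule.} A linear filter of length $k$, followed by a search for local maxima, attains this bound to leading order in the exponent. (See Section~\ref{sec:law}.)
\item \textbf{Spectral Slope $\rightarrow$ Two Thresholds.} The loss stays bounded as $k\to\infty$ once the SNR grows slightly faster than $\log(1/\theta)$ at low frequencies. It can be made arbitrarily small exactly when the SNR is not $\mathcal O(1/\theta)$. (See Section~\ref{sec:harm}.)
\end{itemize}

We also show that a rule which sees only low frequencies pays an additional, explicit penalty. This links the two temporal biases of~\cite{yu}. (See Section~\ref{sec:mix}.)

\textbf{Comparison: the best earlier bound.} Agreeing on a cut is a way of extracting common randomness. Bogdanov and Mossel~\cite{bm} used hypercontractivity to show that two parties holding $\rho$-correlated bits agree on one of $k$ equally likely values with probability at most $k^{-(1-\rho)/(1+\rho)}$. They matched this exponent with a long random code. For a flat SNR, our exponent is theirs. For a colored series, their argument sees only the largest SNR, and it gives nothing when the SNR is unbounded. Our bounds depend on the whole spectrum because the value to be agreed upon is a \emph{time}, and slow oscillations do not resolve short times. Appendix~\ref{app:related} discusses further related work.

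\section{Match Rate: When Is a Motif Cut the Same Way Twice?}\label{sec:setup}

In this section, we define the data, the admissible rules, and the quantity to be optimized. We write $\Sh$ for the shift, $(\Sh x)_t=x_{t+1}$. Logarithms are natural, and $\log_+=\max(\log,0)$.

\textbf{RECURRENCES.} Two occurrences of a motif $s$, each indexed from its own origin, are
\[
x=s+\xi,\qquad y=s+\xi'.
\]
Here $s,\xi,\xi'$ are independent, centered, stationary Gaussian sequences. The motif has spectral density $f_s$, in the sense that $\E[s_ts_0]=\int_0^\pi\cos(t\theta)f_s(\theta)\,d\theta$. Both noises have spectral density $f_\xi>0$. We set
\[
f=f_s+f_\xi,\qquad \snr=\frac{f_s}{f_\xi},\qquad \rho=\frac{f_s}{f},\qquad\text{so that}\quad \frac{1-\rho}{1+\rho}=\frac1{1+2\,\snr}.
\]
We call $\rho$ the \emph{coherence} of $x$ and $y$. A series with stationary increments, such as a noisy random walk, is covered by passing to first differences, which does not change the SNR.

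\textbf{RULES.} A \emph{patching rule} is a measurable, possibly randomized map from a sequence $x$ to a set of cuts $\A(x)\subset\Z$. We require that cuts are at least $k$ apart and that $\A(\Sh x)$ has the law of $\A(x)-1$. Each cut $t$ starts a patch $(x_t,\dots,x_{t+k-1})$. The rule is run independently on $x$ and on $y$. For an integer tolerance $1\le m\le k/2$, define
\[
\match(\A)=k\,\PP\big(0\in\A(x),\ \A(y)\cap(-m,m)\ne\emptyset\big),\qquad R(k,m)=\sup_\A\match(\A).
\]
The match rate is the fraction of $x$ covered by patches that reappear in $y$ with an offset smaller than $m$. Exact alignment is the case $m=1$. The usual grid, at an unknown lag, is the rule that returns $k\Z$ with a uniformly random phase. Its match rate is $(2m-1)/k$.

With $a(x)=\PP(0\in\A(x)\mid x)$, the definitions give
\begin{equation}\label{eq:a}
\sum_{t=0}^{k-1}a(\Sh^tx)\le1,\qquad \match(\A)=k\sum_{|d|<m}\E[a(x)a(\Sh^dy)]\le1.
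\end{equation}

\textbf{PEAK RULES.} Let $n=\lceil k/m\rceil$, and let $X_t=\Phi(\Sh^tx)$ be a real-valued score. The \emph{peak rule} of $\Phi$ picks a uniformly random residue class modulo $m$. It cuts at each $t$ in this class such that
\[
X_t>X_{t+mu}\qquad\text{for all }0<|u|<n.
\]
For $m=1$, this is the local maximum method of~\cite{bbg} applied to $X$. The rule is \emph{linear} if $X_t=\sum_{i=0}^{k-1}h_ix_{t+i}$, in which case each decision reads fewer than $3k$ samples. Any gaps between the patches can be covered by extra patches, for a total of at most two tokens per $k$ samples on average.

\section{Octave Law: How Much Periodicity Can Patching Keep?}\label{sec:law}

In this section, we determine $R(k,m)$ when the SNR is not too steep. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Define
\[
I=\int_{\pi/k}^{\pi/m}\frac{d\theta}{\theta\,(1+2\,\snr(\theta))},\qquad \Delta(I)=\sqrt{(2+I)\log(2+I)}.
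\]

\begin{thm}\label{thm:main}
Let $1\le m\le k/2$.
\begin{enumerate}[leftmargin=*]
\item (Every rule pays for every octave.) Suppose that $\snr(\theta)$ is nonincreasing and that $\theta\,\snr(\theta)$ is nondecreasing. Then, for a universal constant $C$,
\[
R(k,m)\le C(1+I)^2e^{-I}.
\]
\item (A linear peak rule pays no more, to leading order.) Let the SNR be arbitrary, and suppose that $|\log (f(\theta)/f(\theta'))|\le\beta\,|\log(\theta/\theta')|$ for all $\theta,\theta'\in(0,\pi]$. There are $C_\beta$ and $n_\beta$, depending only on $\beta$, such that whenever $k/m\ge n_\beta$, some linear peak rule satisfies
\[
\match(\A)\ge \exp\big(-I-C_\beta\Delta(I)\big).
\]
\end{enumerate}
\end{thm}

The error terms depend on $k$ only through $I$. The bounds therefore determine the leading term of $\log(1/R)$ however slowly $I$ grows, and they match up to a constant factor when $I$ is bounded.

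The filter is explicit. Its output has approximately the spectral density
\[
\frac{2+\eta}{\theta}+\frac{Bm}{\pi}\qquad\text{on }\Big[\frac1{mT},\frac\pi m\Big],
\]
where $\eta$, $B$ and $T$ are given in~\eqref{eq:params}. This is pink noise with a white floor. The filter depends on the observable spectrum $f$, and on the SNR only through the number $I$.

Why pink? Intuitively, a peak must beat about $2^j$ competitors at distance $2^jm$, and only frequencies above $2^{-j}/m$ separate it from them. Giving every octave the same variance is just enough to win at every distance. Any further variance at high frequencies would expose the score to more noise.

For an arbitrary spectrum, including one with seasonal peaks, we can still identify the power of $k$.

\begin{prop}\label{prop:any}
Let $\gamma=\operatorname{ess\,sup}\snr\in[0,\infty]$. Then $R(k,1)=k^{-1/(1+2\gamma)+o(1)}$ as $k\to\infty$.
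\end{prop}

\begin{tcolorbox}
\textbf{Summary:} Doubling the patch size halves the match rate of the grid. Under the assumptions of Theorem~\ref{thm:main}, the best rule loses, to leading order, only the factor $2^{1/(1+2\,\snr)}$, with the SNR evaluated at the scale of the patch.
\end{tcolorbox}

\section{Harmonics: Can Low Frequencies Replace High Ones?}\label{sec:harm}

In this section, we remove the restriction on the slope. The answer changes, because a nonlinear rule can create the frequency $\theta$ as the $j$th harmonic of the cleaner frequency $\theta/j$. Doing so raises the coherence to the $j$th power. Accordingly, define
\[
\rho^*(\theta)=\sup_{j\in\{1,2,\dots\}}\rho(\theta/j)^j,\qquad
\eps^*=\frac{1-\rho^*}{1+\rho^*},\qquad
I^*=\int_{\pi/k}^{\pi/m}\eps^*(\theta)\,\frac{d\theta}{\theta}.
\]
If $\theta\,\snr(\theta)$ is nondecreasing, then $\snr(\theta/j)\le j\,\snr(\theta)$. Bernoulli's inequality applied to $1/\rho=1+1/\snr$ then gives $\rho^*=\rho$, and so $I^*=I$. The next theorem, whose proof is completed in Appendix~\ref{app:harm}, shows that harmonics are all that a nonlinear rule can gain, to leading order.

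\begin{thm}\label{thm:harm}
Suppose only that $\snr(\theta)$ is nonincreasing.
\begin{enumerate}[leftmargin=*]
\item (The general law.) For a universal constant $C$ and all $1\le m\le k/2$,
\[
\exp\big(-I^*-C\Delta(I^*)\big)\le R(k,m)\le C(1+I^*)^2e^{-I^*}.
\]
In particular, $\inf_{k\ge2}R(k,1)>0$ if and only if $\int_0^\pi\eps^*(\theta)\,d\theta/\theta<\infty$.
\item (The threshold for perfect alignment.) If $\theta\,\snr(\theta)$ is unbounded, then $R(k,1)=1$ for every $k\ge2$. Otherwise, $\sup_{k\ge2}R(k,1)<1$.
\end{enumerate}
\end{thm}

Table~\ref{tab:regimes} lists the resulting regimes. The last row includes a random walk observed in white noise. However strong the noise is, a rule with a long enough receptive field cuts the two copies at \emph{exactly} the same samples with probability arbitrarily close to one. For a $1/\theta$ signal, no rule does so, however weak the noise is.

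\begin{table}[h]
\centering
\caption{The best rate of exact matches as $k\to\infty$, for a fixed $\gamma>0$. The grid achieves $1/k$ in every row.}\label{tab:regimes}
\begin{tabular}{lll}
\toprule
$\snr(\theta)$ & $I^*$ & $R(k,1)$\\
\midrule
$\gamma$ & $(\log k)/(1+2\gamma)$ & $k^{-1/(1+2\gamma)+o(1)}$\\
$\gamma\log(e\pi/\theta)$ & $(\log\log k)/(2\gamma)+\mathcal O(1)$ & $(\log k)^{-1/(2\gamma)+o(1)}$\\
$\gamma\theta^{-\alpha}$, $0<\alpha\le1$ & $\mathcal O(1)$ & bounded away from $0$ and $1$\\
$\gamma\theta^{-\alpha}$, $\alpha>1$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{tcolorbox}
\textbf{Summary:} For every decreasing SNR, the octave law holds once each frequency is replaced by its cleanest harmonic substitute. Whether large patches must lose periodicity is decided by the convergence of one integral.
\end{tcolorbox}

\section{Mixture of Biases: Low-Pass Patching}\label{sec:mix}

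Yu et al.~\cite{yu} also observe that models with large patches favor low frequencies. What happens if the module that places the cuts shares this frequency bias?

\begin{cor}
Let $\snr\equiv\gamma>0$, $m=1$ and $\pi/k\le W\le\pi$. Among rules that read only the component of the series in the band $(0,W]$, the best match rate obeys the bounds of Theorem~\ref{thm:harm}(1) with
\[
e^{-I^*}=\Theta(1)\,(kW)^{-1/(1+2\gamma)}\min\{1,(1+\gamma)W\}.
\]
The implied constants are universal.
\end{cor}

\begin{proof}
Such a rule has the same match rate in the model where the signal is deleted outside the band. Conversely, it can simulate any rule in that model, since the out-of-band component is then private noise. In that model, $\rho^*(\theta)=e^{-\lambda_0\lceil\theta/W\rceil}$ with $\lambda_0=\log(1+1/\gamma)$. The interval $[\pi/k,W]$ contributes $\log(kW/\pi)/(1+2\gamma)$ to $I^*$. On $[W,\pi]$, the function $\eps^*$ lies between $\tanh(\lambda_0\theta/(2W))$ and $\tanh(\lambda_0\theta/W)$. Since $\int_0^z\tanh(u)\,du/u=\log_+z+\mathcal O(1)$, this interval contributes $\log_+(\min\{\lambda_0,1\}/W)+\mathcal O(1)$. Finally, $\min\{\lambda_0,1\}=\Theta(1/(1+\gamma))$.
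\end{proof}

Thus a low-pass rule is efficient down to a resolution of about $1/((1+\gamma)W)$ samples. At finer resolutions it does essentially no better than guessing.

\section{Conclusion}

The periodicity bias of patching has a part caused by the grid, which a short filter removes, and a part that is unavoidable. We have computed the unavoidable part, to leading order in the exponent, for every decreasing SNR.

Our analysis has limits. The data are Gaussian, the second-order terms in our two bounds do not match, and for a nonmonotone SNR we determine only the power of $k$. The constants are not optimized and we report no experiments, so we make no claim about the forecasting accuracy of a trained model at a patch size such as $16$.

\appendix

\section{Related Work}\label{app:related}

\subsection{Patching of Time Series}
Recent models place their cuts using local signal complexity~\cite{squeeze}, wavelet energy~\cite{wavelet}, or a learned policy~\cite{rein}. Existing theory studies how to allocate resolution along the context~\cite{zucchi}, and how a fixed patch size trades approximation error against estimation error~\cite{chen}. The ``patch aliasing'' of~\cite{chen} concerns modes of a linear predictor rather than recurring motifs. We are not aware of earlier bounds, in this literature, on how consistently a tokenizer can cut a noisy recurrence.

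\subsection{Choosing Positions from Content}
Selecting local extrema of a score is the idea behind winnowing~\cite{winnow}, minimizers~\cite{roberts}, and local maximum chunking~\cite{bbg}. A related device restores shift invariance in vision models~\cite{chaman}. Our match rate is an analogue of the conservation of selected substrings under independent mutations~\cite{shaw}. Boyle et al.~\cite{boyle} study the synchronization of shifted strings when the limited resource is the number of queries. What we add to the peak rule is the choice of the score's spectrum and the proof that this choice is optimal.

\subsection{Gaussian Tools}
The use of hypercontractivity to bound agreement follows~\cite{bm}. We combine it, band by band, with a discrete inequality of Nikolskii type~\cite{devore}. Our lower bound shares with~\cite{bm} the plan of conditioning on one large score and excluding its competitors. The critical role of logarithmic correlations is familiar from the extreme value theory of $1/f$ noise~\cite{fb}. Making a nonlinear score Gaussian by summing its translates is in the spirit of~\cite{breuer}.

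\section{Details of the Upper Bound (from Sections~\ref{sec:law} and~\ref{sec:harm})}\label{app:upper}

Here we prove the upper bound in Theorem~\ref{thm:harm}(1). This also proves Theorem~\ref{thm:main}(1), under whose assumptions $I^*=I$.

\subsection{Three Standard Facts}

Let $\varrho:(0,\pi]\to[0,1]$ be measurable. Let $x'$ be a copy of $x$, jointly Gaussian and jointly stationary with it, such that $\E[x_tx'_0]=\int_0^\pi\cos(t\theta)\varrho f\,d\theta$. Put $Q_\varrho(F)=\E[F(x)F(x')]$.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Wiener chaos}~\cite[Ch.~4]{janson}. A square-integrable $F(x)$ has kernels $F_q\in L^2([-\pi,\pi]^q)$, $q\ge0$, such that for every $\varrho$,
\[
Q_\varrho(F)=\sum_{q\ge0}\int|F_q(\varphi)|^2\prod_{l=1}^q\varrho(|\varphi_l|)\,d\varphi.
\]
Shifting by $t$ only the component of $x$ in a band $\Lambda$ multiplies $F_q$ by $\exp(it\sum_{l:|\varphi_l|\in\Lambda}\varphi_l)$.
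\item \emph{Nelson's hypercontractivity}~\cite[Ch.~5]{janson}. If $\varrho$ is constant, then $\E[F(x)G(x')]\le\|F\|_{1+\varrho}\|G\|_{1+\varrho}$. This also applies to the component in any one band.
\item The probability weights $\kappa_\ell(t)=\tanh(1/(2\ell))\,e^{-|t|/\ell}$ on $\Z$ have Fourier transform
\[
\hat\kappa_\ell(\omega)=\Big(1+\frac{\sin^2(\omega/2)}{\sinh^2(1/(2\ell))}\Big)^{-1}\ge\frac1{1+\ell^2\omega^2}\ge e^{-\ell|\omega|}.
\]
\end{enumerate}

\subsection{The Proof}

Write $\eps=\eps^*=\tanh(\lambda/2)$, where $\lambda=-\log\rho^*\in[0,\infty]$. By the definition of $\rho^*$, the function $\lambda$ is nondecreasing, and $\lambda(\theta)\le j\lambda(\theta/j)$ for every integer $j\ge1$. Taking $j=\lceil\theta'/\theta\rceil$ and using the concavity of $\tanh$, we obtain
\begin{equation}\label{eq:growth}
\eps(\theta)\le\eps(\theta')\le2(\theta'/\theta)\,\eps(\theta)\qquad\text{for }\theta\le\theta'.
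\end{equation}
If $\eps$ vanishes somewhere, then it vanishes everywhere and the bound is trivial. So assume $\eps>0$.

Let $J=\lfloor\log_2(k/m)\rfloor\ge1$. For $1\le j\le J$, set
\[
\theta_j=\frac{\pi}{2^jm},\qquad \eps_j=\eps(\theta_j),\qquad N=1+\sum_{i=1}^J\eps_i,\qquad \ell_j=\frac{\eps_j^2}{2N^2\theta_j}\le k.
\]
Also set $\ell_0=m$ and $\eps_{J+1}=0$. By monotonicity,
\begin{equation}\label{eq:N}
(N-1)\log2\le I^*\le N\log2.
\end{equation}
Let $\Lambda_0=(0,\pi]$, $\Lambda_j=(0,\theta_j]$ and $\Lambda_{J+1}=\emptyset$. Let $x^{(j)}$ be the component of $x$ in $\Lambda_{j-1}\setminus\Lambda_j$. The sequences $x^{(1)},\dots,x^{(J+1)}$ are independent and stationary, and we regard functions of $x$ as functions of these components. Let $\Sh_j$ shift only the part of $x$ in $\Lambda_j$. These maps commute and preserve the law of $x$, and $\Sh_0=\Sh$.

Define exponents $1=p_0\le p_1\le\dots\le p_{J+1}=2$ by
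\[
2/p_j=1+(1-1/N)\eps_j\qquad(1\le j\le J+1),
\]
and let $\varrho=p_j-1$ on $\Lambda_{j-1}\setminus\Lambda_j$. Given a rule, let $a$ be as in~\eqref{eq:a}.

\textbf{Step I: Trade a little noise for smoothness in time.} Let $\tau_j\sim\kappa_{\ell_j}$ be independent, and put
\[
\bar a(x)=\E_\tau\, a(\Sh^{\tau_0}x),\qquad b(x)=\E_\tau\, a(\Sh_0^{\tau_0}\Sh_1^{\tau_1}\cdots\Sh_J^{\tau_J}x).
\]
By~\eqref{eq:a} and the form of $\kappa_\ell$, we have the pointwise bounds
\begin{equation}\label{eq:harnack}
\sum_{t=0}^{k-1}b(\Sh^tx)\le1,\qquad b(\Sh_j^tx)\ge e^{-|t|/\ell_j}\,b(x)\quad(0\le j\le J,\ t\in\Z).
\end{equation}
We claim that
\begin{equation}\label{eq:smooth}
\match(\A)\le Cmk\,Q_\rho(\bar a)\le Cmk\,Q_\varrho(b).
\end{equation}
For the first inequality, note that $Q_\rho(\bar a)=\sum_d(\kappa_m*\kappa_m)(d)\,\E[a(x)a(\Sh^dy)]$. For $|d|<m$, we have $(\kappa_m*\kappa_m)(d)\ge me^{-2}\tanh^2(1/(2m))\ge c/m$.

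For the second, let $L(\theta)$ be the sum of $\ell_j$ over those $1\le j\le J$ with $\theta_j\ge\theta$. By (F1) and (F3), the kernels $\bar a_q$ of $\bar a$ and $b_{[q]}$ of $b$ satisfy
\[
|b_{[q]}(\varphi)|^2\ge|\bar a_q(\varphi)|^2\prod_{l}e^{-2|\varphi_l|L(|\varphi_l|)}.
\]
It therefore suffices to show that $\rho(\theta)e^{2\theta L(\theta)}\le\varrho(\theta)$. By~\eqref{eq:growth},
\[
2\theta L(\theta)=\frac1{N^2}\sum_{\theta_j\ge\theta}\eps_j\cdot\frac{\eps_j\theta}{\theta_j}\le\frac{2\eps(\theta)}N\le\frac{\lambda(\theta)}N.
\]
Since $\rho\le\rho^*$, this gives $\rho e^{2\theta L}\le z:=e^{-(1-1/N)\lambda}$. On $\Lambda_{j-1}\setminus\Lambda_j$, concavity gives
\[
\frac{1-z}{1+z}=\tanh\big((1-1/N)\lambda/2\big)\ge(1-1/N)\eps_j=\frac{1-\varrho}{1+\varrho}.
\]
Hence $z\le\varrho$, which proves~\eqref{eq:smooth}.

\textbf{Step II: Integrate out the bands, from high to low.} Let $b_0=b$ and
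\[
b_j=\big(\E_{x^{(j)}}\,b_{j-1}^{p_j}\big)^{1/p_j}\qquad(1\le j\le J+1).
\]
Then $b_j$ depends only on the part of $x$ in $\Lambda_j$, and $b_{J+1}$ is a constant. Apply (F2) to the $j$th band, conditionally on the lower bands of both copies. This gives $Q_\varrho(b_{j-1})\le Q_\varrho(b_j)$, and so
\begin{equation}\label{eq:hc}
Q_\varrho(b)\le b_{J+1}^2.
\end{equation}

Fix $0\le j\le J$ and $x$, and let $g=(b_j(\Sh^tx))_{0\le t<k}$. The map $\Sh_j$ does not move $x^{(1)},\dots,x^{(j)}$, so~\eqref{eq:harnack} gives $g_t\ge e^{-|t-t'|/\ell_j}g_{t'}$. Since $\ell_j\le k$, at least $\ell_j$ indices lie within distance $\ell_j$ of a largest entry. Hence $\|g\|_p^p\ge e^{-2}\ell_j\|g\|_\infty^p$ for $1\le p\le2$. Combining this with $\|g\|_{p'}^{p'}\le\|g\|_\infty^{p'-p}\|g\|_p^p$ for $p'\ge p$ yields
\begin{equation}\label{eq:nik}
\|g\|_{p_{j+1}}\le(e^2/\ell_j)^{w_j/2}\,\|g\|_{p_j},\qquad w_j=\frac2{p_j}-\frac2{p_{j+1}}.
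\end{equation}
Let $M_j=\sup_x\|(b_j(\Sh^tx))_{0\le t<k}\|_{p_j}$, so that $M_0\le1$. Since $x^{(j+1)}$ is stationary,
\[
\sum_{t=0}^{k-1}b_{j+1}(\Sh^tx)^{p_{j+1}}=\E_{x^{(j+1)}}\sum_{t=0}^{k-1}b_j(\Sh^tx)^{p_{j+1}}.
\]
Thus~\eqref{eq:nik} gives $M_{j+1}\le(e^2/\ell_j)^{w_j/2}M_j$. Using $\sum_{j=0}^Jw_j=1$ and $\ell_0=m$, we conclude that
\begin{equation}\label{eq:prod}
mk\,b_{J+1}^2=mM_{J+1}^2\le e^2\prod_{j=1}^J\Big(\frac m{\ell_j}\Big)^{w_j}=e^2\prod_{j=1}^J\Big(\frac{2\pi N^2}{2^j\eps_j^2}\Big)^{w_j}.
\end{equation}

\textbf{Step III: Sum the exponents.} For $j\ge1$, we have $w_j=(1-1/N)(\eps_j-\eps_{j+1})$. Summation by parts and comparison with an integral give, respectively,
\[
\sum_{j=1}^Jjw_j=(1-1/N)(N-1)\ge N-2,\qquad \sum_{j=1}^Jw_j\log\frac1{\eps_j}\le\int_0^1\log\frac1u\,du=1.
\]
The right side of~\eqref{eq:prod} is therefore at most $8\pi e^4N^22^{-N}$. By~\eqref{eq:N}, \eqref{eq:smooth} and~\eqref{eq:hc}, we obtain $\match(\A)\le C(1+I^*)^2e^{-I^*}$. \qed

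\subsection{Discussion of the Assumptions}

\begin{itemize}[leftmargin=*]
\item \emph{Why is the rule run separately on the two occurrences?} A tokenizer that compares them, or estimates their lag, is already solving the retrieval problem that we would like to leave to attention. Such tokenizers are outside our bound. Shared trained weights are allowed, since we may condition on them.
\item \emph{Why is the motif infinitely long?} This lets us impose no limit on the receptive field. For a rule with a finite window, the model is exact at every position whose window lies inside a finite motif.
\item \emph{What about patches of variable length?} The proof uses only the minimum distance between cuts. If all lengths lie between $k$ and $Ck$, then the fraction of cuts that are reproduced is at most $C\,R(k,m)$.
\end{itemize}

\section{Details of the Peak Rule (from Section~\ref{sec:law})}\label{app:lower}

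For two score sequences $X$ and $Y$, put
\[
P_d=\PP\big(X_0>X_{mu}\text{ and }Y_d>Y_{d+mu}\text{ for all }0<|u|<n\big).
\]
When $X_t=\Phi(\Sh^tx)$ and $Y_t=\Phi(\Sh^ty)$, the peak rule of $\Phi$ satisfies
\begin{equation}\label{eq:peak}
\match(\A)=\frac k{m^2}\sum_{|d|<m}P_d.
\end{equation}
We call $(X,Y)$ a \emph{Gaussian pair with spectrum $\nu$ and coherence $\varrho$} if it is centered, jointly Gaussian and jointly stationary, with
\[
\E[X_tX_0]=\E[Y_tY_0]=r(t):=\int\cos(t\theta)\,d\nu,\qquad \E[X_tY_0]=\int\varrho\cos(t\theta)\,d\nu.
\]
A linear filter $h$ produces the pair with $d\nu=|\hat h|^2f\,d\theta$ and $\varrho=\rho$. In this appendix, we write
\[
\eps=\frac{1-\varrho}{1+\varrho},\qquad v=r(0),\qquad K=\int\eps\,d\nu,\qquad \tilde X=X-\E[X\mid X_0,Y_0].
\]
The residual $\tilde X$ is independent of $(X_0,Y_0)$, and $\tilde X_0=0$. Passing from $X$ to $\tilde X$ does not increase the variance of any linear combination. The analogous residual $\tilde Y$ has the same law as $\tilde X$.

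\subsection{The Cost of a Common Peak}

\begin{lem}\label{lem:tilt}
For a Gaussian pair with $v\ge1$, let
\[
q_d=\PP\big(\tilde X_{d+mu}-\tilde X_d\ge r(d)-r(d+mu)-4\text{ for some }0<|u|<n\big).
\]
If $q_0,q_d\le1/4$, then $P_d\ge c\,v^{-1/2}\exp(-(v+K)/2-3\sqrt K)$, where $c>0$ is universal.
\end{lem}

\begin{proof}
The sequences $U=(X+Y)/2$ and $D=(X-Y)/2$ are independent, with spectral measures $\nu/(1+\eps)$ and $\eps\nu/(1+\eps)$. Let $Z'$ be the output at time zero of the filter with transfer function $\eps$ applied to $U$, and let $Z=U_0+Z'$. Then
\[
\E[ZX_t]=\E[ZY_t]=r(t),\qquad \Var Z=v+K,\qquad \Var Z'\le K.
\]
Let $E$ be the event that defines $P_d$. The Cameron--Martin formula gives
\begin{equation}\label{eq:cm}
P_d=\E\Big[\mathbf 1\{(X+r,Y+r)\in E\}\,e^{-Z-(v+K)/2}\Big].
\end{equation}
Let $G=\{|U_0|\le1,|D_0|\le1\}$. Since $\Var U_0\le v$ and $\Var D_0\le K$, we have $\PP(G)\ge c\,v^{-1/2}(1+K)^{-1/2}$. The regression coefficients of $U_t$ on $U_0$, of $D_t$ on $D_0$, and of $Z'$ on $U_0$ all lie in $[-1,1]$. Hence, on $G$,
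\[
|X_t-\tilde X_t|\le2,\qquad |Y_t-\tilde Y_t|\le2,\qquad Z\le2+\tilde Z,
\]
where $\tilde Z=Z'-\E[Z'\mid U_0]$. Chebyshev's inequality gives $\PP(\tilde Z>2\sqrt K)\le1/4$. The triple $(\tilde X,\tilde Y,\tilde Z)$ is independent of $G$. So, given $G$, with probability at least $1-q_0-q_d-1/4\ge1/4$, the indicator in~\eqref{eq:cm} equals one and $Z\le2+2\sqrt K$. The claim follows because $(1+K)^{-1/2}\ge e^{-\sqrt K}$.
\end{proof}

\subsection{A Pink Score Has Isolated Peaks}

Given any coherence $\varrho$, let $I=\int_{\pi/k}^{\pi/m}\eps\,d\theta/\theta$. For constants $C_1$ and $C_2$ to be chosen, define $\eta\in(0,1]$, $B$ and $T$ by
\begin{equation}\label{eq:params}
\eta=\sqrt{\frac{\log(2+I)}{2+I}},\qquad B=\frac{C_1}\eta\log\frac2\eta,\qquad B+(2+\eta)\log T=2\log n-\log\log n+C_2.
\end{equation}
Let $\nu_0$ have density $g(\theta)=(2+\eta)/\theta+Bm/\pi$ on $[1/(mT),\pi/m]$ and zero elsewhere.

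Note that $\eta I+B=\mathcal O(\Delta(I))$. Since $I\le\log n$, we have $B=o(\log n)$ and $\eta\ge c/\sqrt{\log n}$. For $n$ large in terms of $C_1$ and $C_2$, it follows that $n^{1/2}\le T\le n^{1-\eta/3}$, and therefore
\begin{equation}\label{eq:T}
B\le T\le n/\log n,\qquad 1/(mT)\ge\pi/k,\qquad \nu_0((0,\pi])\le3\log n.
\end{equation}

We use two results about a finite centered Gaussian family $(G_u)$ of size $M$~\cite[Ch.~2]{adler}. If $\Var(G_u-G_{u'})\le2\sigma^2$ for all $u,u'$, then the Sudakov--Fernique comparison with independent variables gives $\E\max G_u\le\sqrt{2\sigma^2\log M}$. If $\Var G_u\le\sigma^2$ for all $u$, then the Borell--TIS inequality gives $\PP(\max G_u\ge\E\max G_u+z)\le e^{-z^2/(2\sigma^2)}$ for $z>0$.

\begin{lem}\label{lem:pink}
For every $C_0$, there are $C_1,C_2,C_3$ and $n_0$, depending only on $C_0$, with the following property. If $n\ge n_0$, then every Gaussian pair with coherence $\varrho$ and $\int|d\nu-d\nu_0|\le C_0$ satisfies
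\[
\frac k{m^2}\sum_{|d|<m}P_d\ge\exp\big(-I-C_3\Delta(I)\big).
\]
\end{lem}

\begin{proof}
Take $C_1$ large enough that $B\ge2$, and fix an integer $d$ with $|d|\le m/B$. In Steps I--III we show that $q_d\le1/4$. All implied constants in these three steps depend only on $C_0$.

\textbf{Step I: Covariances.} With $\tau=t/m$, we have
\[
r(t)=(2+\eta)\int_{1/T}^\pi\frac{\cos(\tau z)}z\,dz+\frac B\pi\int_{1/T}^\pi\cos(\tau z)\,dz+\mathcal O(1).
\]
Since $B\le T$, this gives $v=B+(2+\eta)\log T+\mathcal O(1)$. The bound $1-\cos z\le z^2/2$ gives $v-r(d)=\mathcal O(1)$.

Now let $t=d+mu$ with $u\ne0$, so that $|\tau-u|\le1/B$. Since $\int_z^\infty\cos(w)\,dw/w=\log_+(1/z)+\mathcal O(1)$, the first integral is $\log_+(T/|u|)+\mathcal O(1)$. The second term is $B\sin(\pi\tau)/(\pi\tau)+\mathcal O(B/T)=\mathcal O(1)$. Define
\[
H(u)=B+(2+\eta)\log\min\{|u|,T\},\qquad G_u=\tilde X_{d+mu}-\tilde X_d.
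\]
We have shown that, for some $\Gamma=\mathcal O(1)$,
\begin{align}
r(d)-r(d+mu)-4&\ge H(u)-\Gamma &&(u\ne0),\label{eq:thr}\\
\Var(G_u-G_{u'})\le2\big(v-r(m(u-u'))\big)&\le2\big(H(u-u')+\Gamma\big) &&(u\ne u').\label{eq:inc}
\end{align}

\textbf{Step II: Near competitors.} For $1\le2^j\le T$, consider the shell $2^j\le|u|<2^{j+1}$, which has $2^{j+1}$ points. Put $z=j\log2$ and $H_j=B+(2+\eta)z$. By~\eqref{eq:inc}, the Sudakov--Fernique bound and the AM--GM inequality,
\[
\E\max_{\text{shell}}G_u\le\sqrt{2(H_j+\mathcal O(1))(z+\log2)}\le H_j/2+z+\mathcal O(1).
\]
The threshold in~\eqref{eq:thr} is at least $H_j-\Gamma$. If $C_1$ is large, it exceeds this expectation by at least
\[
(B+\eta z)/2-\mathcal O(1)\ge(B+\eta z)/4.
\]
Taking $u'=0$ in~\eqref{eq:inc} gives $\Var G_u\le6(B+z)$ on the shell. By the Borell--TIS inequality, the shell contributes to $q_d$ at most
\[
\exp\Big(-\frac{(B+\eta z)^2}{192(B+z)}\Big)\le\exp\Big(-\frac{\eta(B+\eta z)}{192}\Big).
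\]
The sum over $j$ is $\mathcal O(\eta^{-2})\,(\eta/2)^{C_1/192}$, which is at most $1/8$ if $C_1$ is large.

\textbf{Step III: Far competitors.} All remaining $u$ satisfy $|u|>T$, and their threshold is $v-\mathcal O(1)$. We have $\Var\tilde X_d=\Var(\tilde X_d-\tilde X_0)\le2(v-r(d))=\mathcal O(1)$. Hence $|\tilde X_d|=\mathcal O(1)$ outside an event of probability $1/16$. Off that event, a violation requires $\tilde X_{d+mu}\ge v-\Gamma'$ for some $\Gamma'=\mathcal O(1)$.

By~\eqref{eq:params}, $v=2\log n-\log\log n+C_2+\mathcal O(1)$. For large $n$, this exceeds both $\log n$ and $2\Gamma'$. Since $\Var\tilde X_t\le v$, the Gaussian tail bound and a union bound give a probability of at most
\[
2n\,v^{-1/2}e^{-v/2+\Gamma'}=\mathcal O(e^{-C_2/2}).
\]
This is at most $1/16$ if $C_2$ is large. Altogether, $q_d\le1/4$.

\textbf{Step IV: Conclusion.} With $C_1$ and $C_2$ now fixed, we have $v^{-1/2}e^{-v/2}\ge c/n$. By~\eqref{eq:T},
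\[
K\le(2+\eta)I+B+C_0=2I+\mathcal O(\Delta(I)).
\]
At least $m/B$ integers satisfy $|d|\le m/B$, and $mn\le2k$. Lemma~\ref{lem:tilt} now gives
\[
\frac k{m^2}\sum_{|d|<m}P_d\ge\frac cB\,e^{-K/2-3\sqrt K}\ge\exp\big(-I-C_3\Delta(I)\big).\qedhere
\]
\end{proof}

\subsection{A Filter of Length $k$: Proof of Theorem~\ref{thm:main}(2)}

Take $\varrho=\rho$. By~\eqref{eq:peak} and Lemma~\ref{lem:pink}, it suffices to find a real filter of length $k$ with $\int|d\nu-d\nu_0|\le C_0$, where $C_0$ depends only on $\beta$. We use only~\eqref{eq:T}, so all implied constants below depend only on $\beta$ and not on $C_1$ or $C_2$.

Let $\alpha=1/(mT)$, so that $1/(k\alpha)\le2/\log n$, and $g\le4/\alpha$ on $[\alpha,\pi]$. Let $\sigma(\theta)=\sin^{2\lceil\beta\rceil}(\theta/2)$. Define the even $2\pi$-periodic function
\[
F(\theta)=\frac{g}{\sigma f}\big(\max\{|\theta|,\alpha\}\big),\qquad|\theta|\le\pi.
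\]
The function $\log(g/(\sigma f))$ is Lipschitz in $\log\theta$ with constant $\beta'=1+2\lceil\beta\rceil+\beta$. Hence
\[
|F(\theta+u)/F(\theta)-1|\le(1+|u|/\alpha)^{\beta'}-1.
\]
Let $\Psi$ be a generalized Jackson kernel~\cite[Ch.~7]{devore}. That is, $\Psi$ is an even, nonnegative trigonometric polynomial of degree at most $k/3$ and integral one, with $\int_{-\pi}^\pi|u|^p\Psi(u)\,du=\mathcal O(k^{-p})$ for $1\le p\le\beta'$. Let $\chi$ be the periodic indicator of $[-\pi/m,\pi/m]$. Then
\[
F*\Psi=\big(1+\mathcal O(1/\log n)\big)F,\qquad 0\le\chi*\Psi\le1,\qquad\|\chi*\Psi-\chi\|_{L^1}=\mathcal O(1/k).
\]
The product $\sigma\,(F*\Psi)\,(\chi*\Psi)$ is an even, nonnegative trigonometric polynomial. Its degree is less than $k$ when $n$ is large. By the Fej\'er--Riesz theorem, it equals $|\hat h|^2$ for a real filter $h$ of length $k$.

On $[\alpha,\pi]$, we have $|\hat h|^2f=(1+\mathcal O(1/\log n))\,g\,(\chi*\Psi)$. Replacing $\chi*\Psi$ by $\chi$ changes this function by $\mathcal O(1/(k\alpha))$ in $L^1$. Removing the first factor then changes it by $\mathcal O(1)$, because $\nu_0$ has mass at most $3\log n$.

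On $(0,\alpha)$, the assumption on $f$ gives $\sigma(\theta)f(\theta)=\mathcal O(\sigma(\alpha)f(\alpha))$. Hence $|\hat h|^2f=\mathcal O(g(\alpha))$ there, and this interval carries mass $\mathcal O(1)$. \qed

\subsection{Arbitrary Spectra: Proof of Proposition~\ref{prop:any}}

Let $\bar\rho=\operatorname{ess\,sup}\rho$ and $\bar\eps=(1-\bar\rho)/(1+\bar\rho)=1/(1+2\gamma)$. The upper bound is the argument of~\cite{bm}. Since $0\le a\le1$ and $\E a\le1/k$, facts (F1) and (F2) give
\[
kQ_\rho(a)\le kQ_{\bar\rho}(a)\le k\|a\|_{1+\bar\rho}^2\le k^{-\bar\eps}.
\]

For the lower bound, fix $0<\delta<1/4$. Trigonometric polynomials are dense in $L^2(f\,d\theta)$, so some fixed finite filter has $K/v\le\bar\eps+\delta$. Its output has an absolutely continuous spectrum. Hence $r(u)/v<1$ for $u\ne0$, and $r(u)/v\le\delta$ for all but finitely many $u$.

Rescale the filter so that $v=2(\log k)/(1-3\delta)$, which does not change its peak rule. Each exceptional $u$ contributes $o(1)$ to $q_0$. Every other $u$ contributes at most $\exp(-((1-\delta)v-4)^2/(2v))=o(1/k)$. Thus $q_0\to0$, and Lemma~\ref{lem:tilt} gives
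\[
R(k,1)\ge kP_0\ge k^{1-(1+\bar\eps+\delta)/(1-3\delta)-o(1)}.
\]
Letting $\delta\to0$ completes the proof. \qed

\section{Details of the Harmonics (from Section~\ref{sec:harm})}\label{app:harm}

Throughout this appendix, the SNR is nonincreasing. Let $\mathcal L$ be the weak closure of the set of laws of
\[
\big(\Phi(\Sh^tx),\Phi(\Sh^ty)\big)_{|t|\le2k},
\]
where $\Phi$ ranges over real polynomials in finitely many samples.

\begin{lem}\label{lem:synth}
The set $\mathcal L$ contains every Gaussian pair with an absolutely continuous spectrum and coherence $\rho^*$, restricted to $|t|\le2k$. If $\rho^*\equiv1$, the spectrum may be any finite measure.
\end{lem}

\begin{proof}
The set $\mathcal L$ is closed under scaling. It is also closed under convolution. To see this, consider $\Phi_1+\Phi_2\circ\Sh^L$. By the Riemann--Lebesgue lemma, the two finite Gaussian blocks that it reads become independent as $L\to\infty$. By the central limit theorem, whenever $\mathcal L$ contains a centered law with finite second moments, it contains the Gaussian law with the same covariance. The covariances of the centered Gaussian members of $\mathcal L$ form a closed convex cone $\mathcal C$. We describe a member of $\mathcal C$ by its autocovariance and its cross-covariance.

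Let $\alpha\in(0,\pi)$ be a continuity point of $\rho$. Apply to $x$ and $y$ the complex filter that passes only the one-sided band $(\alpha-\delta,\alpha+\delta)$, normalized to unit variance. This filter is an $L^2$ limit of finite filters. As $\delta\to0$, its outputs at the times $|t|\le2k$ converge in law to $(e^{i\alpha t}\zeta,e^{i\alpha t}\zeta')$. Here $\zeta$ and $\zeta'$ are jointly circular standard complex Gaussians with $\E[\zeta\overline{\zeta'}]=\rho(\alpha)$.

Taking real parts of $j$th powers shows that $\mathcal L$ contains the centered law of
\[
\big(\operatorname{Re}(e^{ij\alpha t}\zeta^j),\ \operatorname{Re}(e^{ij\alpha t}\zeta'^{\,j})\big)_{|t|\le2k}.
\]
Wick's formula gives $\E[\zeta^j\overline{\zeta'}^{\,j}]=j!\,\rho(\alpha)^j$ and $\E|\zeta|^{2j}=j!$, while the unconjugated moments vanish. Put $\theta=j\alpha$. Since the monotone function $\rho$ has countably many discontinuities, $\mathcal C$ contains $(\cos t\theta,\ \rho(\theta/j)^j\cos t\theta)$ for every $j$ and all but countably many $\theta$. By closedness, it contains $(\cos t\theta,\ \rho^*(\theta)\cos t\theta)$ for these $\theta$. Integrating against the spectrum proves the first claim. If $\rho^*\equiv1$, closedness also supplies the exceptional values of $\theta$.
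\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
The events in~\eqref{eq:peak} are open and involve only the times $|t|\le2k$. By the portmanteau theorem, $R(k,m)$ is at least the right side of~\eqref{eq:peak} evaluated at any law in $\mathcal L$.

\textbf{Proof of the First Statement.} The upper bound was proved in Appendix~\ref{app:upper}. For the lower bound, apply Lemma~\ref{lem:pink} with $\varrho=\rho^*$, $\nu=\nu_0$ and $C_0=0$. The resulting pair lies in $\mathcal L$ by Lemma~\ref{lem:synth}, which settles the case $n\ge n_0$. If $n<n_0$, the grid has match rate at least $1/n_0$, which suffices because $\Delta\ge1$. The integral test follows from the two bounds by letting $k\to\infty$.

\textbf{Proof of the Second Statement.} Suppose that $\alpha_i\,\snr(\alpha_i)\to\infty$ along some sequence $\alpha_i\in(0,\pi]$. For any $\theta$, take $j=\lceil\theta/\alpha_i\rceil\le2\pi/\alpha_i$. By monotonicity,
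\[
-\log\rho^*(\theta)\le j\log\big(1+1/\snr(\alpha_i)\big)\le\frac{2\pi}{\alpha_i\,\snr(\alpha_i)}\longrightarrow0.
\]
So $\rho^*\equiv1$. By Lemma~\ref{lem:synth}, $\mathcal L$ contains the pair in which $X=Y$ is a stationary Gaussian sinusoid of frequency $2\pi/k$. Almost surely, this sequence has a unique maximum in each period. Hence $P_0=1/k$ and $R(k,1)=1$.

Conversely, suppose that $\theta\,\snr(\theta)\le M$. Then $\rho(\theta)\le M/(M+\theta)\le e^{-\ell\theta}$ with $\ell=1/(M+\pi)$. Given a rule, let $c_t=k\,\E[a(x)a(\Sh^tx)]$. By~\eqref{eq:a}, we have $0\le c_t\le1$ and $c_0+c_1\le1$. By (F3), $\prod_l\rho(|\varphi_l|)\le\hat\kappa_\ell(\sum_l\varphi_l)$. Since $\kappa_\ell(1)\le\kappa_\ell(0)$, fact (F1) gives
\[
\match(\A)=kQ_\rho(a)\le\sum_{t\in\Z}\kappa_\ell(t)\,c_t\le1-\kappa_\ell(1).
\]
The right side is less than one and does not depend on $k$.
\end{proof}

\end{document}
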